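# Two-Holder Repurchase of a Common-Value NFT: The Value of the ABSNFT Game and a Lower Bound for Safe Open Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ABSNFT scheme of Chen, Cheng, Deng, Huang and Rong splits a Non-Fungible Token (NFT) into shares and reassembles it through a repurchase game. The game is *safe*: a holder who knows his value can avoid any loss. Its authors ask how to repurchase an NFT of common value, which a holder may not know. We study this question for two holders.

We first solve their repeated game when the value is a bounded monotone function of two independent signals. The solution is exact for continuous prices, and accurate to one price tick per share under the original rules. It is governed by the binary expansion of a holder's stake.

We then consider all safe contracts that have public sequential moves, use neither chance moves nor subsidies, and reassemble the NFT. We prove a trade-off between the losses of the two holders when each faces an informed opponent. The trade-off holds for every finitely supported prior on nonnegative integer values, and it is attained when the value is 0 or $H$ with equal probability. For that prior and equal stakes, some holder must lose a $\sqrt2-1$ fraction of his fair value. One simultaneous move removes the loss.

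## 1 Introduction

An NFT that has been divided into shares must sometimes be put together again. ABSNFT [6] does this with a repurchase game. The minority holder quotes a price, and the majority holder either buys him out or sells him enough shares to double his stake. The game repeats until one holder owns everything. Chen et al. prove that truthful bidding never gives negative utility [6, Lemma 3], and they analyze the repeated game when values are known.

Many holders of NFT shares are investors who care about the same resale value. Chen et al. leave the repurchase of such a common-value NFT as an open problem [6, Section 7]. It raises three difficulties.

- Firstly, a holder cannot bid a value that he does not know. His opponent, for example the creator of the NFT, may know much more.
- Secondly, bids and refusals reveal information, while the stakes and the roles keep changing. The game has no last round from which to reason backward.
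- Thirdly, a weakness of this particular game might be repaired by other prices, stakes or fees. A lower bound has to cover all such designs.

### 1.1 Main Contributions

We determine how much of the no-loss guarantee survives with a common value and two holders.

- Firstly, we solve the repeated game for independent signals and a bounded monotone value (Theorem 1). The binary digits of a holder's stake trace a staircase in the square of signals. The wealth he can secure is the integral of the value over one side of the staircase, up to one price tick per share. With continuous prices and a value uniform on $[0,H]$, an uninformed 1% holder secures at most 2% of his fair value against an insider. He could secure 50% if the game stopped after one round.

- Secondly, we show that the shares in this game are far from fungible (Theorem 2). With continuous prices, the marginal share at almost every stake is worth only the lowest possible value of the NFT. All the remaining expected value lies in jumps at the stakes $\frac12,\frac14,\frac34,\frac18,\dots$

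- Thirdly, we prove a lower bound for every safe *open* contract (Theorem 3). Such a contract reassembles the NFT through public sequential moves, without chance moves or subsidies. Its length and transfers are unrestricted. Fix a finitely supported prior on nonnegative integers, with mean absolute deviation $D>0$ from its median. Let $X$ be the larger stake, and let $r_A,r_B$ be the losses of the two holders when each faces an insider. Then
$$\Big(X+\frac{r_A}{D}\Big)\Big(X+\frac{r_B}{D}\Big)\ge X .$$
For the uniform prior on $\{0,H\}$, a three-step contract attains any given point of this boundary (Theorem 4).

### 1.2 Related Works

Repurchase is a form of partnership dissolution [7], and one round of ABSNFT resembles the buy-sell clause, or Texas shootout [13]. Worst-case guarantees for that clause with private values are studied in [3].

The closest common-value results concern a single shootout. Morgan [14] shows that it favors the chooser and that arbitration can restore fairness. Brooks, Landeo and Spier [5] study when owners with asymmetric information trigger it. The cutoff at the median signal, which we use in each round, is familiar from this literature. Our jump at stake $\frac12$ is the chooser's advantage.

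De Meyer and Moussa Saley [8] and Domansky [9] solve repeated trading games against an insider. There, one unit is traded per round, and holdings affect neither the roles nor termination. The motion of stakes in ABSNFT is instead the bold play of Dubins and Savage [10], whose analysis also rests on binary expansions.

Our lower bound is related to the impossibility of classical coin flipping. We borrow the method of following a potential along transcripts from Hofheinz, Müller-Quade and Unruh [12] and from Hänggi and Wullschleger [11, Lemma 5]. See also the bi-martingales of Aumann and Hart [1].

Our results differ from these works in two respects.

- First, we solve a game with arbitrary non-dyadic stakes, unbounded length and private information on both sides.
- Second, coin-flipping bounds say that someone can force an outcome. A contract can charge him for doing so, so these bounds do not by themselves imply a loss of wealth. Our potential accounts for arbitrary transfers.

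Section 2 gives the model, and Section 3 solves the repeated game. Section 4 proves the lower bound and constructs contracts that meet it. Section 5 discusses sealed moves and unequal valuations, and Section 6 concludes.

## 2 Repurchase Scheme for a Common-Value NFT

### 2.1 Basic Setting

There are two risk-neutral holders, $A$ and $B$. As in [6], the NFT is split into an odd number $M$ of shares. We divide holdings and cash by $M$, and we quote values and prices per share. Thus $A$ starts with $x_A=x$ and $B$ with $x_B=1-x$. In Sections 2 and 3, $x$ may be any number in $(0,1)$ that is not a dyadic rational. This includes every $m/M$ with $0<m<M$.

Holder $A$ observes $s$ and holder $B$ observes $t$. The signals are independent and uniform on $(0,1]$. The common value is
$$v=f(s,t)\in[0,H],$$
where $f$ is measurable and nondecreasing in each argument. Other independent real signals reduce to this case by taking quantiles. If $f$ depends only on $t$, then $B$ is an *insider* and $A$ is *uninformed*.

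### 2.2 Repurchase Process

Let $\delta>0$ be the price tick. The rules of [6] are the case $\delta=1$.

**Mechanism 1 (Repeated game $G_\delta(x)$).** In each round, the holder with the smaller stake $y$ is the leader. He bids $p$, and then the follower bids $p'$, where $p,p'\in\{0,\delta,2\delta,\dots\}$.

- If $p'\ge p$, the follower buys the amount $y$ at price $(p+p')/2$, and the game ends.
- If $p'<p$, the follower sells the amount $y$ to the leader. The leader pays the price $(p+p')/2$, and the follower receives the price $(p+p'-\delta)/2$.

In the continuous game $G_0(x)$, the leader names a real $p\ge0$, and the follower either buys or sells the amount $y$ at price $p$.

Two facts hold for every $\delta\ge0$. A leader who bids $p$ either sells at a price of at least $p$ or buys at a price of at most $p-\delta/2$. A follower can buy at $p$, and he can sell at $p-\delta\ge0$ unless $\delta>0$ and $p=0$.

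A holder's *wealth* is $v$ times his current stake plus his net cash. His final wealth is his wealth when the game ends, or its lower limit if the game never ends. The utility in [6] is $M$ times the gain in wealth. We call $x_i\,\mathbb Ev$ the *fair value* of holder $i$.

Strategies may be randomized. An expectation is $-\infty$ if its negative part is not integrable. A strategy *secures* an amount if it gives at least that expected final wealth against every opposing strategy.

## 3 Repeated Two-Player Game with a Common Value

Write $x=\sum_{j\ge1}d_j2^{-j}$ in binary. Let $I=\{j:d_j=1\}$ and $J=\{j:d_j=0\}$. Both sets are infinite.

A failed repurchase doubles $A$'s stake modulo 1. His stake before round $j$ is therefore $\xi_j=0.d_jd_{j+1}\dots$ in binary. So $A$ follows in the rounds of $I$ and leads in the rounds of $J$. The amount traded in round $j$ is $y_j=\min(\xi_j,1-\xi_j)$.

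Define
$$\alpha_j=2^{-|\{l\in I:\,l<j\}|},\qquad \beta_j=2^{-|\{l\in J:\,l<j\}|},\qquad Q_j=(0,\alpha_j]\times(0,\beta_j].$$
The rectangles $R_j=Q_j\setminus Q_{j+1}$ have area $2^{-j}$ and partition the square of signals. Here $R_j$ is the right half of $Q_j$ if $j\in I$, and the upper half if $j\in J$. We shall prove that $A$'s stake is worth the *staircase integral*
$$W(x)=\sum_{j\in I}\iint_{R_j}f(s,t)\,ds\,dt. \tag{1}$$

### 3.1 Analysis of the Halving Strategy

We first bound the volume of trade.

**Lemma 1.** $\sum_{j\ge1}\alpha_jy_j\le2$.

*Proof.* Fix $n\ge0$. The rounds with $\alpha_j=2^{-n}$ form a possibly empty run in $J$, followed by one round $l\in I$. The amounts traded in the run raise $A$'s stake to $\xi_l$, so they sum to at most $\xi_l$. Also $y_l=1-\xi_l$. These rounds therefore contribute at most $2^{-n}$. ∎

**(1) Bids of $A$ as the leader.** For $k\in J$, set
$$P_k=\frac1{\beta_k}\sum_{j\in I,\ j>k}\beta_j\int_{\alpha_j/2}^{\alpha_j}f(s,\beta_j)\,ds,\qquad p_k=\frac{P_k}{\alpha_ky_k}. \tag{2}$$
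The $j$-th summand is at most $H2^{-j}$, and $\alpha_k\beta_ky_k=\sum_{j\in I,\,j>k}2^{-j}$. Hence $0\le p_k\le H$. In round $k$, holder $A$ bids $p_k$, rounded up to a multiple of $\delta$ if $\delta>0$. The bid does not depend on his signal.

**(2) Responses of $A$ as the follower.** Suppose that $B$ bids $p$ in round $j\in I$. Normally, $A$ buys at $p$ if $s>\alpha_j/2$, and he sells at $p-\delta$ otherwise. There are two exceptional bids.

- If $\delta>0$ and $p=0$, then $A$ buys at price 0.
- If $y_j(p-\delta)>H$, then $A$ sells at $p-\delta$ and never pays again. From then on he bids 0 as the leader. As the follower he sells whenever he can, and otherwise buys at price 0.

We call this the *halving strategy*. The second exception prevents $B$ from exploiting unbounded bids by a doubling bet.

Apart from the tick, we shall see that if $B$ has signal $t$ and plans to buy in round $k\in J$, then $A$ expects at least
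$$g_k(t)=\int_{\alpha_k}^1f(s,t)\,ds+P_k-\sum_{l\in J,\ l<k}P_l .$$
Lemma 1 gives $\sum_{k\in J}P_k\le2H$. So as $k$ grows, $g_k(t)$ converges to
$$g_\infty(t)=\int_0^1f(s,t)\,ds-\sum_{l\in J}P_l .$$

**Lemma 2.** Let $\kappa(t)$ be the unique $k\in J$ with $\beta_k/2<t\le\beta_k$. Then $\kappa(t)$ minimizes $g_k(t)$ over $k\in J\cup\{\infty\}$, and $\int_0^1g_{\kappa(t)}(t)\,dt=W(x)$.

*Proof.* Let $k<k'$ be consecutive elements of $J$. Since $\beta_j=\beta_k/2$ for $k<j\le k'$, equation (2) gives
$$2P_k-P_{k'}=\int_{\alpha_{k'}}^{\alpha_k}f(s,\beta_k/2)\,ds .$$
Consequently,
$$g_{k'}(t)-g_k(t)=\int_{\alpha_{k'}}^{\alpha_k}\big(f(s,t)-f(s,\beta_k/2)\big)\,ds .$$
By monotonicity, this is nonpositive for $k<\kappa(t)$ and nonnegative for $k\ge\kappa(t)$. The first claim follows.

Now integrate over $t$. The events $\kappa(t)=k$ and $\kappa(t)>k$ both have probability $\beta_k/2$, so each $P_k$ cancels. What remains is the integral of $f$ over $\{s>\alpha_{\kappa(t)}\}$.

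Given $s$, let $j\in I$ satisfy $\alpha_j/2<s\le\alpha_j$. Then $s>\alpha_{\kappa(t)}$ holds exactly when $j<\kappa(t)$, that is, when $t\le\beta_j$. The region is therefore $\bigcup_{j\in I}R_j$. ∎

**Lemma 3.** The halving strategy secures $W(x)-\delta$.

*Proof.* Fix $t$ and all random choices of $B$. Consider the path on which $A$ sells whenever he follows, up to the first purchase or exceptional bid by $B$. Here a purchase means a buyout that ends the game. This path does not depend on $s$, and play reaches its round $j$ exactly when $s\le\alpha_j$.

We average $A$'s cash flow over $s$.

- In a normal round $j\in I$, he buys and sells with equal probability. His expected receipt is $-\alpha_jy_j\delta/2$, whatever $B$ bids.
- In a round $k\in J$, his expected receipt is at least $P_k$ if $B$ buys. It is at least $-P_k-\alpha_ky_k\delta/2$ if $B$ sells.

By Lemma 1, the terms in $\delta$ cost at most $\delta$ in total.

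A normal payment in a round of $I$ is at most $H+\delta$, and $\sum_{j\in I}\alpha_j=2$. Together with Lemma 1, this bounds $A$'s expected total outlay by $4(H+\delta)$, uniformly in $t$ and in $B$'s choices. So we may exchange sums and expectations. There are three cases.

1. *$B$ buys in round $k\in J$.* If $s>\alpha_k$, then $A$ has already bought the whole NFT. His expected wealth is at least $g_k(t)-\delta$.
2. *The path is infinite.* Then $A$ eventually buys for every $s>0$. His expected wealth is at least $g_\infty(t)-\delta$.
3. *$B$ makes an exceptional bid in round $j$.* If $s>\alpha_j$, then $A$ has already bought the whole NFT. Otherwise he gets it at no further cost, or he receives more than $H$ in cash that he never spends. As every $P_l\ge0$, his expected wealth is again at least $g_\infty(t)-\delta$.

By Lemma 2, each of these bounds is at least $g_{\kappa(t)}(t)-\delta$, whose average is $W(x)-\delta$. ∎

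### 3.2 Value of the Game

Applying Lemma 3 to both holders solves the game.

**Theorem 1.** Let the signals be independent, and let $f$ be bounded and monotone as in Section 2.1. For every $\delta\ge0$ and non-dyadic $x$, holder $A$ can secure $W(x)-\delta$ in $G_\delta(x)$, and $B$ can hold $A$'s expected wealth to at most $W(x)+\delta$.

Hence $A$'s expected wealth is within $\delta$ of $W(x)$ in every Bayesian equilibrium. For $\delta=0$, the two halving strategies form an equilibrium, and the value of the game is exactly $W(x)$.

*Proof.* The digits of $1-x$ are $1-d_j$. With the holders exchanged, Lemma 3 shows that $B$ secures
$$\sum_{j\in J}\iint_{R_j}f-\delta=\mathbb Ev-W(x)-\delta .$$
The two wealths sum to at most $v$ after every round. So $A$'s final wealth is at most $v$ minus $B$'s, which gives the upper bound. In an equilibrium, each holder gets at least what he can secure. For $\delta=0$ the bounds coincide. ∎

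For a small uninformed holder, repetition is very costly.

**Corollary 1.** Suppose that $v=f(t)$, and let $L(\beta)=\frac1\beta\int_0^\beta f(t)\,dt$ be the mean of the lowest $\beta$ fraction of values. Then
$$W(x)=\sum_{j\ge1}d_j2^{-j}L(\beta_j),\qquad\text{and}\qquad W(x)\le x\,L(2x)\ \text{ for }x<\tfrac12 .$$

*Proof.* The formula restates (1). If $2^{-n-1}<x<2^{-n}$, the first $n$ digits vanish. Hence $\beta_j\le2^{-n}<2x$ for all $j\in I$. The bound follows because $L$ is nondecreasing. ∎

Take $\delta=0$ and $v$ uniform on $[0,H]$. The fair value is $Hx/2$, but $A$ secures at most $Hx^2$. If the game stopped after one round, with all shares then valued at $v$, bidding the median would secure $xL(\frac12)=Hx/4$.

### 3.3 Value of a Marginal Share

For a finite binary word $w$, possibly empty, let $Q_w$ be the rectangle $Q_{|w|+1}$ of any stake whose digits begin with $w$. Define the *control premium*
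$$\rho_w=\iint_{\text{upper right quarter of }Q_w}f\ -\iint_{\text{lower left quarter of }Q_w}f\ \ \ge0 .$$

**Theorem 2.** Under the assumptions of Theorem 1, let $f_0=\inf f$. Then
$$W(x)=f_0\,x+\sum_{w:\ 0.w1<x}\rho_w ,$$
where $0.w1$ is read in binary. The premiums sum to $\mathbb Ev-f_0$.

Appendix A contains the proof. A pure jump function has derivative zero almost everywhere, so $W'=f_0$ almost everywhere. If $f$ is strictly increasing in at least one signal, then $W$ jumps at every dyadic rational.

This happens even when the holders are equally well informed. For $f=H(s+t)/2$, the jump at $\frac12$ is $H/8$. With continuous prices, the one share that gives a majority is then worth at least a quarter of the NFT's expected value, however large $M$ is.

## 4 Lower Bound for General Repurchase Contracts

We now ask whether another contract can protect uninformed holders while keeping the guarantee of [6]. In this section $x\in(0,1)$ is arbitrary, and $X=\max(x_A,x_B)$.

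**Definition 1.** An *open contract* is a game tree with the following properties.

- At each internal node, one holder publicly chooses among countably many moves. There are no chance moves, but the holders may randomize.
- Each node records stakes $q_A,q_B\ge0$ with $q_A+q_B=1$, and net cash with $c_A+c_B\le0$.
- At each leaf, one holder owns the whole NFT.
- Along each infinite play, if there is any, $c_A+c_B\to-\infty$.

Final wealth is defined as in Section 2. The contract is *safe* if, for every integer $v\ge0$, each holder $i$ has a strategy that gives final wealth at least $x_iv$ at value $v$ on every play.

The game $G_1(m/M)$ is a safe open contract. Each failed round burns at least $1/(2M)$, and always bidding $v$ is safe.

Fix a finitely supported prior on the nonnegative integers. For a strategy $\sigma_i$ that does not depend on $v$, let $\gamma_i(v)$ be the infimum, over opposing strategies, of $i$'s expected final wealth at value $v$. The amount that $i$ can secure against an insider, and his *loss*, are
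$$S_i=\sup_{\sigma_i}\mathbb E\,\gamma_i(v),\qquad r_i=x_i\,\mathbb Ev-S_i .$$
In a safe contract, the opponent's safe strategy gives
$$\gamma_i(v)\le x_iv. \tag{3}$$
A holder's own safe strategy for value 0 gives $S_i\ge0$.

The contract may depend on the prior, but not on which holder is the insider. Safety is essential for a lower bound, since a compulsory sale at price $\mathbb Ev$ has no losses.

### 4.1 Analysis of the Losses

The key lemma says that if both holders' guarantees increase with the value, then together they must fall short of it.

**Lemma 4.** In an open contract, fix strategies $\sigma_A,\sigma_B$ and values $v_0<v_1$ with $\gamma_A(v_0),\gamma_B(v_0)>-\infty$. Let
$$\Delta=v_1-v_0,\qquad a=\frac{\gamma_A(v_1)-\gamma_A(v_0)}{\Delta},\qquad b=\frac{\gamma_B(v_1)-\gamma_B(v_0)}{\Delta}.$$
Then the four guarantees are finite, $a,b\in[0,1]$, and
$$\gamma_A(v_0)+\gamma_B(v_0)\le v_0-ab\,\Delta .$$

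Appendix B contains the proof. We next eliminate the slopes $a$ and $b$. Write $\lambda_i(v)=x_iv-\gamma_i(v)$.

**Lemma 5.** In the setting of Lemma 4, suppose that the contract is safe and that $v_0,v_1$ are nonnegative integers. Let $\ell_i=\lambda_i(v_0)+\lambda_i(v_1)$. Then
$$(X\Delta+\ell_A)(X\Delta+\ell_B)\ge X\Delta^2 .$$

*Proof.* Put $T_i=X+\ell_i/\Delta$. We have
$$\lambda_A(v_1)-\lambda_A(v_0)=(x_A-a)\Delta,\qquad \lambda_B(v_1)-\lambda_B(v_0)=(x_B-b)\Delta .$$
By (3), $\lambda_A\ge0$, so $|a-x_A|\le\ell_A/\Delta$. As $|x_A-\frac12|=X-\frac12$, it follows that $|a-\frac12|\le T_A-\frac12$. Likewise $|b-\frac12|\le T_B-\frac12$.

Lemma 4 gives $\lambda_A(v_0)+\lambda_B(v_0)\ge ab\Delta$. Therefore
$$\begin{aligned}
T_A+T_B-2X&\ge 2ab+1-a-b\\
&=\tfrac12+2\big(a-\tfrac12\big)\big(b-\tfrac12\big)\\
&\ge\tfrac12-2\big(T_A-\tfrac12\big)\big(T_B-\tfrac12\big)=T_A+T_B-2T_AT_B .
\end{aligned}$$
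Thus $T_AT_B\ge X$. ∎

**Theorem 3.** Every safe open contract satisfies the following bounds.

1. For every finitely supported prior on the nonnegative integers with $D=\mathbb E|v-\operatorname{median}(v)|>0$,
$$\Big(X+\frac{r_A}D\Big)\Big(X+\frac{r_B}D\Big)\ge X. \tag{4}$$
In particular, $\max(r_A,r_B)\ge(\sqrt X-X)D$.
2. If $v$ equals a positive integer $H$ with probability $\pi\in(0,1)$ and is 0 otherwise, then $\min(S_A,S_B)\le\pi^2H=\pi\,\mathbb Ev$.

*Proof.* It suffices to consider strategies $\sigma_A,\sigma_B$ whose guarantees are finite on the support of the prior.

(1) Let $\varphi$ be the quantile function of $v$. For $u\in(0,\frac12)$, apply Lemma 5 to $v_0=\varphi(u)$ and $v_1=\varphi(1-u)$. Its conclusion is trivial when $v_0=v_1$. We have
$$\int_0^{1/2}\Delta\,du=D,\qquad\int_0^{1/2}\ell_i\,du=\mathbb E\lambda_i(v).$$
By the Cauchy–Schwarz inequality,
$$\sqrt{(XD+\mathbb E\lambda_A)(XD+\mathbb E\lambda_B)}\ \ge\int_0^{1/2}\sqrt{(X\Delta+\ell_A)(X\Delta+\ell_B)}\,du\ \ge\ \sqrt X\,D .$$
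Taking the infimum over both strategies gives (4).

(2) Apply Lemma 4 to $v_0=0$ and $v_1=H$. By (3), $\mathbb E\gamma_A=\gamma_A(0)+\pi aH\le\pi aH$, and likewise $\mathbb E\gamma_B\le\pi bH$. If $a\le\pi$ or $b\le\pi$, one of these is at most $\pi^2H$. Otherwise,
$$\mathbb E\gamma_A+\mathbb E\gamma_B\le(\pi a+\pi b-ab)H=\big(\pi^2-(a-\pi)(b-\pi)\big)H\le\pi^2H .$$
So no pair of strategies secures more than $\pi^2H$ for both holders. ∎

Part 2 concerns an NFT that is probably worthless but possibly valuable. For fixed stakes, it shows that no safe open contract gives both holders a positive fraction of their fair values uniformly over priors.

### 4.2 A Contract Meeting the Bound

Assume that $x_A=X$. Fix a positive integer $H$ and a parameter $b\in[0,1-X]$.

**Mechanism 2 (Option contract).**

- Step 1. Holder $A$ names a nonnegative integer price or passes. If he names a price, $B$ either buys all of $A$'s shares or sells all of his own at that price.
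- Step 2. If $A$ has passed, Step 1 is played with the roles exchanged.
- Step 3. If both have passed, $A$ either takes the whole NFT and pays $bH$ to $B$, or leaves the whole NFT to $B$ without payment.

**Theorem 4.** Mechanism 2 is a safe open contract, and it has the following properties.

1. For $v$ uniform on $\{0,H\}$, every pair $r_A,r_B\ge0$ with equality in (4) is its pair of losses for some $b$.
2. For the prior of Theorem 3(2) with $\pi\le1-X$, some $b$ gives $\min(S_A,S_B)\ge(1-2\pi)\pi^2H$.

*Proof.* The contract is clearly open. To be safe at value $v$, a holder names $v$ when asked, and he takes the favorable side of any price named to him.

Let an uninformed holder $i$ pass when asked. If a price $p$ is named to him, let him buy with probability $x_i$. His expected wealth in that case is
$$x_i\big(v-(1-x_i)p\big)+(1-x_i)x_ip=x_iv .$$
In Step 3, let $A$ take the NFT with probability $a=X/(1-b)\in[X,1]$. These strategies give
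$$\gamma_A(0)=-abH,\qquad\gamma_A(H)=XH,\qquad\gamma_B(0)=0,\qquad\gamma_B(H)=bH .$$

(1) Here $D=H/2$. Hence $X+r_A/D\le X+ab=a$ and $X+r_B/D\le1-b$. Since $a(1-b)=X$, Theorem 3 forces equality in both. As $b$ ranges over $[0,1-X]$, we obtain every nonnegative pair with equality in (4).

(2) We have $S_A\ge a(\pi-b)H$ and $S_B\ge\pi bH$. Take $b=\pi(1-2\pi)$ and use $a\ge\frac12$. ∎

Consider equal stakes and $v$ uniform on $\{0,H\}$, so that each fair value is $H/4$. By Theorems 3 and 4, the least possible value of $\max(r_A,r_B)$ over safe open contracts is exactly $(\sqrt2-1)H/4$. This is about 41.4% of the fair value. In ABSNFT, Corollary 1's formula gives $W(x)=0$ for the same prior and every $x<\frac12$. An uninformed minority holder there loses everything, up to the tick.

## 5 Discussion

### 5.1 A Solution by Sealed Moves

The restriction to public sequential moves in Theorem 3 cannot be dropped. Let $x_A=m/M$, and replace Step 3 of Mechanism 2 by a jointly controlled lottery [2]. Both holders simultaneously submit a residue modulo $M$. Holder $A$ gets the NFT if the sum lies in $\{0,\dots,m-1\}$, and $B$ gets it otherwise. No money is paid.

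The contract remains safe, because a safe strategy never reaches Step 3. An uninformed holder plays Steps 1 and 2 as in Theorem 4 and submits a uniform residue. His expected wealth is then $x_iv$ for every $v$ and every opposing strategy. Thus $r_A=r_B=0$ for every prior, and the contract does not need to know the prior.

On a blockchain, simultaneous moves can be emulated by commitments [4], with the NFT forfeited by a holder who refuses to open his. This requires a computational assumption, whereas Theorem 3 allows an unbounded opponent.

### 5.2 Unequal Valuations

What a holder can secure does not depend on his opponent's preferences. Suppose that the holders have different bounded monotone values $f_A(s,t)$ and $f_B(s,t)$, with independent signals. Then the most that $A$ can secure in $G_\delta(x)$ is still within $\delta$ of the staircase integral of $f_A$. Indeed, $B$ can play the halving strategy computed from $f_A$. In this setting the formula, less $\delta$, is a lower bound on $A$'s equilibrium wealth, and we claim no matching upper bound for equilibria.

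## 6 Conclusion

We have determined how far the no-loss guarantee of ABSNFT extends to two holders with a common value. With independent signals and a bounded monotone value, a stake is worth a staircase integral, up to the tick. Every safe open contract exposes some uninformed holder to a loss under any nondegenerate finitely supported prior on nonnegative integers. The best trade-off is exactly (4) when the value is uniform on $\{0,H\}$.

Three questions remain open: the value of the repeated game with correlated signals, its value with more than two holders, and the best open contract for a general prior.

## Appendix

### A. Proof of Theorem 2

Subtracting $f_0$ from $f$ lowers $W(x)$ by $f_0x$ and leaves the premiums unchanged. So we may assume $f_0=0$.

Let $\mu_w=\iint_{Q_w}f$. The rectangle $Q_{w0}$ is the lower half of $Q_w$, and $Q_{w1}$ is its left half. Hence
$$\mu_w=\rho_w+\mu_{w0}+\mu_{w1}. \tag{5}$$

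For $|w|=n$, the rectangle $Q_w$ has area $2^{-n}$. So $\sum_{|w|=n}\mu_w$ is at most the expectation of $f$ at the upper right corner of $Q_w$, where $w$ consists of the first $n$ digits of a uniformly random binary sequence. Almost surely this corner tends to $(0,0)$, where $f$ tends to its infimum 0. By bounded convergence, $\sum_{|w|=n}\mu_w\to0$.

Iterating (5) now shows that $\mu_w$ is the sum of $\rho_u$ over all words $u$ that begin with $w$, including $w$ itself. For the empty word, this says that the premiums sum to $\mathbb Ev$.

Let $j\in I$ and $w=d_1\dots d_{j-1}$. Then
$$\iint_{R_j}f=\mu_w-\mu_{w1}=\rho_w+\mu_{w0}=\sum_{u:\ 0.w<0.u1\le0.w1}\rho_u .$$
As $j$ runs through $I$, the intervals $(0.w,\,0.w1]$ partition $(0,x)$. Summing over $j$ proves the theorem. ∎

### B. Proof of Lemma 4

For a node $h$, let $\gamma_i^h(v)$ be the guarantee of $\sigma_i$ when play starts at $h$. Final wealth includes the cash already recorded at $h$. All stakes lie in $[0,1]$, so
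$$\gamma_i^h(v_0)\le\gamma_i^h(v_1)\le\gamma_i^h(v_0)+\Delta. \tag{6}$$
Call $h$ *good* if $\gamma_A^h(v_0)$ and $\gamma_B^h(v_0)$ both exceed $-\infty$. The root is good by assumption.

**(1) Termination.** Play $\sigma_A$ against $\sigma_B$ from a good node $h$. Both final wealths at value $v_0$ have integrable negative parts. On an infinite play the total wealth tends to $-\infty$, so at least one final wealth is $-\infty$. Hence play ends almost surely.

The final wealths sum to at most $v_0$, so both are integrable. It follows that the four guarantees at $h$ are finite, and
$$\gamma_A^h(v_0)+\gamma_B^h(v_0)\le v_0. \tag{7}$$

**(2) One move.** Suppose that $A$ moves at a good node $h$, choosing the child $h'$ with probability $\sigma_A(h')$. We consider only children of positive probability. For $v\in\{v_0,v_1\}$,
$$\gamma_A^h(v)\le\sum_{h'}\sigma_A(h')\,\gamma_A^{h'}(v),\qquad\gamma_B^h(v)\le\gamma_B^{h'}(v)\ \text{ for each }h'. \tag{8}$$
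The second inequality holds because an opponent of $\sigma_B$ may choose $h'$.

For the first, note that $\gamma_A^{h'}(v)$ is at most $A$'s expected wealth from $h'$ under $(\sigma_A,\sigma_B)$. By (1), the positive part of the sum therefore converges. An opponent of $\sigma_A$ sees $h'$. For any $K,\varepsilon>0$, he can then hold $A$ to at most $\max(\gamma_A^{h'}(v),-K)+\varepsilon$. Letting $\varepsilon\to0$ and $K\to\infty$ gives the inequality.

Since $\gamma_A^h(v)$ is finite, the sum in (8) converges absolutely, and every such child is good. The same statements hold with the roles exchanged when $B$ moves.

**(3) The potential.** For $u=(u_0,u_1)$ and $z=(z_0,z_1)$, put $a(u)=(u_1-u_0)/\Delta$ and $b(z)=(z_1-z_0)/\Delta$. Define
$$\begin{aligned}
\Psi(u,z)&=u_0+z_0+a(u)\,b(z)\,\Delta\\
&=u_0+(1-a(u))\,z_0+a(u)\,z_1\\
&=z_0+(1-b(z))\,u_0+b(z)\,u_1 .
\end{aligned}$$
When $a(u)\in[0,1]$, this is affine and nondecreasing in $z$. When $b(z)\in[0,1]$, it is affine and nondecreasing in $u$.

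At a good node, let $u^h=(\gamma_A^h(v_0),\gamma_A^h(v_1))$ and $z^h=(\gamma_B^h(v_0),\gamma_B^h(v_1))$, and write $\Psi_h=\Psi(u^h,z^h)$. Both slopes lie in $[0,1]$ by (6). If $A$ moves at $h$, then (8) gives
$$\Psi_h\le\sum_{h'}\sigma_A(h')\,\Psi(u^{h'},z^h)\le\sum_{h'}\sigma_A(h')\,\Psi_{h'} .$$
The case in which $B$ moves is symmetric. So the expected potential never decreases under $(\sigma_A,\sigma_B)$.

By (7), $\Psi_h\le v_0+\Delta$ at every good node. At a leaf we have $q_Aq_B=0$, and hence
$$\Psi_h=v_0+c_A+c_B+q_Aq_B\Delta\le v_0 .$$
Stopping play after at most $n$ moves therefore gives
$$\Psi_{\mathrm{root}}\le v_0+\Delta\cdot\Pr[\text{play lasts more than }n\text{ moves}].$$
By (1), this probability tends to 0. Thus $\gamma_A(v_0)+\gamma_B(v_0)+ab\Delta=\Psi_{\mathrm{root}}\le v_0$. ∎
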